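# Binary Decision Trees That Use Each Attribute Once: The Worst-Case Information Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Gaussian Decision Tree algorithm for data streams divides the values of a nominal attribute into two groups and then removes that attribute from both subtrees. We ask how much information about the class such a tree can keep when the stream is infinite and all splits are chosen optimally. Consider two classes with probabilities bounded away from zero, and $D$ attributes with $m\ge3$ values each that carry at least $\gamma<1$ bits about the class. We prove that in the worst case the best tree keeps an amount of order $\max\{\gamma^2(m-1)^{-D},\gamma m^{-D}\}$. The constants depend on $m$, the class balance and $1-\gamma$, but not on $D$. For noise-free concepts with equiprobable classes the answer is $(m-1)^{-D}$, up to a factor polynomial in $mD$. If the attributes are independent and each may be tested $r$ times, with $2^r<m$, the worst-case fraction kept is of order $((2^r-1)/(m-1))^D$. The lower bounds are attained by random trees and are not guarantees for the greedy algorithm.

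**Index Terms**—Data streams, decision trees, information gain, nominal attributes, one-bit protocols

## 1 Introduction

A decision tree for a data stream postpones each split until a statistical test indicates that the whole stream would lead to the same choice [8]. Rutkowski, Jaworski, Pietruczuk and Duda [15] proposed such a test based on the normal approximation and used it in the Gaussian Decision Tree (GDT) algorithm. The test aims at agreement with an ideal tree. It says nothing about how good that tree is.

For GDT this matters, because the algorithm combines two rules of different origin. As in CART [6], a split divides the values of an attribute into two subsets. As in ID3 [14], the attribute is then deleted from the list available to the descendants. Deletion is harmless in ID3, where a split reveals the value completely. After a binary split it destroys information that no further data can restore. We therefore ask:

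*How much of the information about the class can be kept by a binary tree that tests each attribute at most once on every path?*

For two classes with probabilities bounded away from zero, and $D$ attributes with $m\ge3$ values each, our results are as follows.

i) If the attributes carry at least $\gamma<1$ bits, the worst case is $\max\{\gamma^2(m-1)^{-D},\gamma m^{-D}\}$, up to factors depending only on $m$, the class balance and $1-\gamma$ (Theorem 1). There are thus two regimes, which meet at $\gamma=(1-1/m)^D$.

ii) For noise-free concepts with equiprobable classes, the worst case is $(m-1)^{-D}$ up to a factor $O((mD)^3)$ (Theorem 2).

iii) Limited reuse does not remove the loss. With $r$ tests per attribute the worst case is exponentially small whenever $2^r<m$, whereas nothing is lost when $2^r\ge m$. We find the exact rate for independent attributes (Theorem 3), and for arbitrary attributes when $2^r$ divides $m$.

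We now fix the notation. Data elements are drawn independently from a fixed distribution. Each has an attribute vector $X\in[m]^D$, where $[m]=\{1,\dots,m\}$, and a class 1 or 2. As in [15], the probability $p_1$ of the first class satisfies $th\le p_1\le1-th$ for a threshold $th\in(0,1/2]$. We put $\kappa=th(1-th)$.

An *$r$-split tree* is a binary tree whose tests have the form $X_i\in A$, with each attribute tested at most $r$ times on any path. Its leaves partition $[m]^D$ into *boxes* $B=A_1\times\dots\times A_D$. Every tree produced by GDT is a 1-split tree, whatever the stream length, confidence level or tie-breaking rule. The binary ID3 procedure of [15] also leaves the last available attribute untested. We drop this restriction, which only strengthens our upper bounds.

Let $P(B)$ be the probability of $B$ and $p_1(B)$ the probability of the first class given $X\in B$. The information gain of a tree $T$ is

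$$g(T)=Ent(p_1)-\sum_{B}P(B)\,Ent(p_1(B))=\sum_BP(B)\,d(p_1(B)\,\|\,p_1).\tag{1}$$

The sums run over the leaves, $Ent$ is the binary entropy and $d$ is the binary relative entropy, both in bits. Let $G$ be the gain of the partition into single points, that is, the mutual information between $X$ and the class. We study

$$\Psi_r(\gamma)=\inf_{G\ge\gamma}\ \max_{T}\ g(T),\tag{2}$$

where the infimum is over distributions satisfying the threshold condition and the maximum is over $r$-split trees. Throughout, $r\ge1$, $D\ge1$ and

$$q=2^r<m,\qquad \rho=\frac{q-1}{m-1},\qquad \rho_0=\frac{q-1}{m}.\tag{3}$$

Section 2 discusses earlier work. Section 3 contains the theorems, their proofs and two examples. Section 4 gives an algorithm attaining the lower bound, and Section 5 concludes.

## 2 Related works

Work on split tests for streams [2], [8], [15], [16] concerns statistical error, which vanishes as data accumulate. The loss studied here does not vanish. We know of no earlier determination of (2), and the closest results come from other fields.

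a) For $D=1$ the problem is one of quantization. Bhatt, Nazer, Ordentlich and Polyanskiy [3] showed that the best binary quantizer keeps, in the worst case, order $\gamma/\log(1/\gamma)$ bits when $\gamma$ is small and the alphabet is unrestricted. Pensia, Jog and Loh [12] studied quantized observations that are independent given the class. We allow the class to depend on the attributes in an arbitrary way. Our term $\gamma\rho_0^D$ comes from the elementary idea of isolating informative values, also used in [3].

b) A 1-split tree is a communication protocol in which $D$ players each send one bit in an adaptively chosen order [10]. Using the Bohnenblust–Hille inequality [4], Montanaro [11] showed that every XOR game with $m$ inputs per player has bias at least $m^{-(D-1)/2}/\mathrm{poly}(D)$. This yields a gain of order $\gamma^2m^{-(D-1)}/\mathrm{poly}(D)$. In the other direction, random labels and a union bound over boxes give concepts on which every tree gains $O(mD(2/m)^D)$.

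For noise-free concepts these arguments leave the base of the exponential between $1/m$ and $2/m$. We show that it equals $1/(m-1)$. For fixed $m$ this improves both bounds exponentially in $D$. When $m$ is large compared with $D$, the lower bound from [11] can be better than ours by a factor of at most order $m$.

c) Several of our tools have precedents. For one attribute, the first part of Lemma 4 is a trace computation of the kind used in communication-constrained inference [1]. Random subsets serve as channels in private distribution estimation [19]. Inverting a random measurement on average and then bounding the variance is the method of classical shadows [9]. Lemma 5 combines product forms, which go back to [4], with anticommuting matrices as used by Tsirelson [18]. The main new step is the mixture of splits in Lemma 2, whose second moment can be iterated over the attributes without loss.

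## 3 Main result

Let $Z$ be the indicator of the first class minus $p_1$. Define

$$\eta(x)=E[Z\mid X=x],\qquad F(B)=E[Z\,1\{X\in B\}],\qquad V(T)=\sum_B\frac{F(B)^2}{P(B)},\tag{4}$$

omitting leaves of probability zero. The quantity $V(T)$ is one half of the Gini gain.

**Lemma 1:** For every partition $T$ of $[m]^D$,

$$\frac{2}{\ln2}V(T)\le g(T)\le\frac{V(T)}{\kappa\ln2}.\tag{5}$$

If $p_1=1/2$, then $g(T)\le4V(T)$. Moreover, $E|\eta(X)|\ge2\kappa G$.

*Proof:* Apply to each term of (1) the standard inequalities [7]

$$2(a-p)^2\le d(a\|p)\ln2\le\frac{(a-p)^2}{p(1-p)}.$$

For $p_1=1/2$ use $Ent(a)\ge4a(1-a)$ [13]. Finally, convexity in $a$ gives

$$d(a\|p)\le\frac{(a-p)_+}{1-p}\log_2\frac1p+\frac{(p-a)_+}{p}\log_2\frac1{1-p}.$$

Since $E\eta_+=E\eta_-=E|\eta|/2$, it follows that

$$G\le \frac{Ent(p_1)\,E|\eta|}{2p_1(1-p_1)}\le \frac{E|\eta|}{2\kappa}.\qquad\square$$

The next two lemmas supply good trees. Note that any partition of $[m]$ into at most $q$ cells can be realized by $r$ successive tests.

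For $s:[m]\to\mathbb R$, let $\bar s$ and $v(s)$ be its mean and variance under the uniform distribution. Given a partition of $[m]$ into $q$ nonempty cells, let $C(x)$ be the cell containing $x$, and put

$$(Rs)(x)=\bar s+\frac1{\rho\,|C(x)|}\sum_{y\in C(x)}\big(s(y)-\bar s\big).\tag{6}$$

The function $Rs$ is constant on each cell.

**Lemma 2:** If $r=1$ or $q$ divides $m$, there is a random partition into $q$ cells such that, for all $s$ and $x$,

$$E(Rs)(x)=s(x),\qquad E(Rs)(x)^2=s(x)^2+(\rho^{-1}-1)\,v(s).\tag{7}$$

*Proof:* First fix the cell sizes $j_1,\dots,j_q$ and assign the values to cells uniformly at random. Write $w=s-\bar s$, $C=C(x)$ and $w(C)=\sum_{y\in C}w(y)$.

The value $x$ lies in cell $c$ with probability $j_c/m$. Given $|C|=j$, the complement of $C$ is a uniform $(m-j)$-subset of the other $m-1$ values, and the sum of $w$ over it is $-w(C)$. Over those $m-1$ values, $w$ has sum $-w(x)$ and sum of squares $mv(s)-w(x)^2$. The moments of sampling without replacement give

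$$E[w(C)\mid j]=\frac{m-j}{m-1}\,w(x),$$

$$E[w(C)^2\mid j]=\frac{(m-j)\big[(j-1)m\,v(s)+(m-2j)w(x)^2\big]}{(m-1)(m-2)}.$$

Divide these by $j$ and $j^2$ respectively, and average over the cells. We obtain $E[w(C)/|C|]=\rho w(x)$, which proves the first identity, and

$$E(Rs)(x)^2=\bar s^2+2\bar s\,w(x)+\beta\,w(x)^2+(\rho^{-1}-\beta)\,v(s),\tag{8}$$

where

$$\beta=\frac{(m-1)\big(m\sum_c j_c^{-1}-3q+2\big)}{(q-1)^2(m-2)}.\tag{9}$$

Now choose the cell sizes at random. If $E\beta=1$, the first three terms of (8) form the square $s(x)^2$, and (7) follows. It therefore suffices to find one choice of sizes with $\beta\ge1$ and one with $\beta\le1$.

Let $q=2$. The sizes $(1,m-1)$ give $\beta=m-2\ge1$. The sizes $(\lfloor m/2\rfloor,\lceil m/2\rceil)$ give $\beta=0$ for even $m$, and $\beta=4/((m-2)(m+1))\le1$ for odd $m$.

Let $q$ divide $m$, so that $m\ge2q$. Equal cells give

$$\beta=\frac{(m-1)(q-2)}{(q-1)(m-2)}\le1.$$

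With $q-1$ singletons and one large cell we have $m\sum_c j_c^{-1}\ge m(q-1)+1$, and hence

$$\beta\ge\frac{(m-1)(m-3)}{(q-1)(m-2)}\ge1.\qquad\square$$

**Lemma 3:** Let $\pi$ be any distribution on $[m]$. There is a random partition into at most $q$ cells whose conditional expectation operator $\Pi$ satisfies $E\|\Pi s\|^2\ge\rho\|s\|^2$ for all $s\in L^2(\pi)$.

*Proof:* Let $n$ be the size of the support of $\pi$. If $n\le q$, separate all its values. Otherwise it suffices to prove the following claim, because $\Pi$ preserves the mean: for $n\ge2$ and $1\le k\le n$, some random partition into $k$ cells satisfies

$$E\,\mathrm{Var}(\Pi s)=\frac{k-1}{n-1}\mathrm{Var}(s)\quad\text{for all }s.$$

We use induction on $k$. The cases $k=1$ and $n=2$ are trivial. Otherwise choose a value $y$ of the support with probability $(1-\pi_y)/(n-1)$ and make it a cell. Divide the remaining values into $k-1$ cells by induction, using their conditional distribution.

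The variance between $\{y\}$ and its complement is $b_y=\pi_y(s(y)-E_\pi s)^2/(1-\pi_y)$, so $Eb_y=\mathrm{Var}(s)/(n-1)$. Given $y$, the expected variance of $\Pi s$ is

$$b_y+\frac{k-2}{n-2}\big(\mathrm{Var}(s)-b_y\big).$$

Averaging over $y$ proves the claim. $\square$

The next two lemmas supply hard distributions. For a box $B$ put $f(B)=\sum_{x\in B}f(x)$ and

$$\sigma(B)^2=\prod_{i=1}^D\frac{|A_i|(m-|A_i|)}{m-1}.\tag{10}$$

**Lemma 4:** The leaves of every $r$-split tree satisfy

$$\sum_B\frac{\sigma(B)^2}{m^D|B|}\le\rho^D.\tag{11}$$

At most $(q-1)^D$ of the leaves are single points.

*Proof:* Consider a node with box $\prod_iA_i$ at which attribute $i$ may still be tested $j_i$ times. Give it the weight $\prod_i(2^{j_i}-|A_i|/m)$. The root has weight $(q-1)^D$, and the weights of two children add up to that of their parent. A leaf has weight at least

$$\prod_i(1-|A_i|/m)=\frac{(m-1)^D\sigma(B)^2}{m^D|B|}.$$

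This proves (11).

For the second claim use the weight $\prod_i(2^{j_i}-1\{|A_i|>2^{j_i}\})$. The root again has weight $(q-1)^D$. A split cannot increase the total weight, since one part of a set with more than $2^j$ elements has more than $2^{j-1}$ elements. All weights are nonnegative, and a single point has weight at least 1. $\square$

Let $e_1,\dots,e_m\in\mathbb R^{m-1}$ be the vertices of a regular simplex, that is, unit vectors with mutual inner products $-1/(m-1)$. Then

$$\Big\|\sum_{y\in A}e_y\Big\|^2=\frac{|A|(m-|A|)}{m-1}.\tag{12}$$

**Lemma 5:** Put $M=2^{(m-1)/2}$. For every $D$ there is $f:[m]^D\to\mathbb R$ such that $\sum_x|f(x)|=m^D$ and $|f(B)|\le M\sigma(B)$ for every box $B$. In particular, $|f(x)|\le M$ and $\sum_xf(x)=0$.

*Proof:* Let $N=2^{m-2}$, $S=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$ and $W=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Define the matrices of order $N$

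$$\Gamma_j=S^{\otimes(j-1)}\otimes W\otimes I^{\otimes(m-2-j)}\quad(1\le j\le m-2),\qquad\Gamma_{m-1}=S^{\otimes(m-2)}.$$

They are symmetric, anticommute and square to the identity. Hence $\Gamma(u)=\sum_ju_j\Gamma_j$ equals $\|u\|$ times an orthogonal matrix.

Put $U(x)=\Gamma(e_{x_1})\cdots\Gamma(e_{x_D})$, which is orthogonal. The sum of $U(x)$ over a box is the product of the matrices $\Gamma(\sum_{y\in A_i}e_y)$. By (12) it has operator norm $\sigma(B)$. Thus, for unit vectors $a$ and $b$, the function $f_0(x)=a^{\mathsf T}U(x)b$ satisfies $|f_0(B)|\le\sigma(B)$.

Fix $b$ and give $a$ independent random entries $\pm N^{-1/2}$. The sharp Khintchine inequality [17] states that $E|\sum_j\varepsilon_ju_j|\ge\|u\|/\sqrt2$ for independent uniform signs $\varepsilon_j$. So $E|f_0(x)|\ge(2N)^{-1/2}=1/M$ for every $x$. For some $a$, the average of $|f_0|$ over $[m]^D$ is therefore at least $1/M$. Dividing $f_0$ by this average gives $f$. $\square$

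**Theorem 1:** Let $0<\gamma<1$ and $\Lambda(\gamma)=\max\{\gamma^2\rho^D,\gamma\rho_0^D\}$. Then

$$\Psi_r(\gamma)\le\frac{m^22^{m+2}}{(1-\gamma)^2}\,\Lambda(\gamma).\tag{13}$$

If $r=1$ or $q$ divides $m$, then also

$$\Psi_r(\gamma)\ge11\,\kappa^2\,\Lambda(\gamma).\tag{14}$$

*Proof:* We begin with (14). Partition the values of the $D$ attributes independently as in Lemma 2, and let $T$ be the tree whose leaves are the products of cells.

Let $R_i$ be the operator (6) acting on coordinate $i$. Put $s_0=\mathrm{sign}\,\eta$, with value 0 at points of probability zero, and $s_i=R_is_{i-1}$. The function $s_D$ is constant on the leaves of $T$, and $Es_D(x)=s_0(x)$ for every $x$.

Condition on the first $i-1$ partitions and apply (7) along the line through $x$ in direction $i$. The variance on that line is at most the mean square on it, so

$$\max_xEs_i(x)^2\le\rho^{-1}\max_xEs_{i-1}(x)^2.$$

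Hence $Es_D(x)^2\le\rho^{-D}$ for every $x$. The bound holds pointwise, so we may average it over any distribution of $X$. By the Cauchy–Schwarz inequality, applied jointly to the tree and its leaves,

$$E|\eta(X)|=E\sum_BF(B)\,s_D|_B\le\big(EV(T)\big)^{1/2}\rho^{-D/2},$$

where $s_D|_B$ is the value of $s_D$ on $B$. Lemma 1 now gives

$$Eg(T)\ge\frac{8\kappa^2}{\ln2}\,G^2\rho^D.\tag{15}$$

Next, independently for each attribute, make $q-1$ uniformly chosen values into singleton cells. Each point is a leaf of the resulting tree $T'$ with probability $\rho_0^D$. All terms in the last sum of (1) are nonnegative, so

$$Eg(T')\ge G\rho_0^D.\tag{16}$$

Since $8/\ln2>11$ and $11\kappa^2<1$, inequalities (15) and (16) imply (14).

We turn to (13). Take $f$ from Lemma 5. Under the distribution $P_1$, the point $x$ has probability $|f(x)|/m^D$ and belongs to the first class exactly when $f(x)>0$. Under $P_0$, the point is uniform on a set $H$ and the class is an independent fair coin. For the mixture $P=\mu P_1+(1-\mu)P_0$ we have $p_1=1/2$ and $F(B)=\mu f(B)/(2m^D)$. By Lemma 1,

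$$g(T)\le\sum_B\frac{\mu^2f(B)^2}{m^{2D}P(B)}.\tag{17}$$

*Case $\gamma\le1/(2m)$.* Choose a residue $c$ for which the set $J=\{x:\sum_ix_i\equiv c \pmod m\}$ has $P_1(J)\ge1/m$. Let $H$ be the complement of $J$ and let $\mu=m\gamma\le1/2$. On $J$ the class is determined by $x$, so $G\ge\mu P_1(J)\ge\gamma$.

Every coordinate line meets $J$ once. A box with at least two points therefore has at least half of its points in $H$, and $P(B)\ge|B|/(4m^D)$. By (11), such leaves contribute at most $4\mu^2M^2\rho^D$ to (17).

A single point has $P(x)\ge\mu|f(x)|/m^D$, so it contributes at most $\mu M/m^D$. By Lemma 4 there are at most $(q-1)^D$ such leaves. Altogether,

$$g(T)\le4m^2M^2\gamma^2\rho^D+mM\gamma\rho_0^D\le8m^2M^2\Lambda(\gamma).$$

*Case $\gamma>1/(2m)$.* Let $H=[m]^D$ and $1-\mu=\theta=(1-\gamma)^2/2$. The sign of $f$ predicts the class with error $\theta/2$. Fano's inequality [7] and the bound $Ent(a)\le2\sqrt a$ [13] give $G\ge1-Ent(\theta/2)\ge\gamma$.

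Every box has $P(B)\ge\theta|B|/m^D$. By (11), (17) and $2m\gamma>1$,

$$g(T)\le\frac{M^2\rho^D}{\theta}\le\frac{8m^2M^2}{(1-\gamma)^2}\,\gamma^2\rho^D.$$

As $8M^2=2^{m+2}$, both cases give (13). $\square$

The bound (13) deteriorates as $\gamma\to1$, so noise-free concepts need a separate construction.

**Theorem 2:** Consider distributions with $p_1=1/2$ in which the class is a function of $X$. For one such distribution, every $r$-split tree satisfies

$$g(T)\le6000\,(mD)^3\rho^D.\tag{18}$$

If $r=1$ or $q$ divides $m$, every such distribution admits an $r$-split tree with $g(T)\ge\rho^D/(2\ln2)$.

*Proof:* The second claim is (15) with $G=1$ and $\kappa=1/4$.

For the first, put $L=mD$. We may assume $(m-1)^D\ge14L$, since otherwise the right side of (18) exceeds 1. Let $\xi$ be a standard Gaussian vector in $(\mathbb R^{m-1})^{\otimes D}$ and put

$$f(x)=\langle\xi,\,e_{x_1}\otimes\dots\otimes e_{x_D}\rangle.$$

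By (12), $f(B)$ is a centered normal variable with variance $\sigma(B)^2$. Write $f^*(B)=\sum_{x\in B}|f(x)|$ and

$$n(B)=\prod_{i:\,|A_i|\ge2}\frac{|A_i|(m-1)}{m}.$$

The Gram matrix of $\{e_y:y\in A\}$ has norm $1$ if $|A|=1$, and norm $m/(m-1)$ otherwise. The covariance matrix of $f$ on $B$ therefore has norm $|B|/n(B)$. It follows that $f^*(B)$ is a Lipschitz function of $\xi$ with constant $|B|/\sqrt{n(B)}$. Its mean is $\sqrt{2/\pi}\,|B|$.

An $\ell$-Lipschitz function of $\xi$ falls more than $t$ below its mean with probability at most $e^{-t^2/(2\ell^2)}$ [5]. Hence $f^*(B)<|B|/4$ has probability at most $e^{-n(B)/7}$. Also, $|f(B)|>2\sqrt L\,\sigma(B)$ has probability at most $2e^{-2L}$.

There are fewer than $2^L$ boxes, and $3\cdot2^Le^{-2L}<1$. We may therefore fix $\xi$ so that every box satisfies

$$|f(B)|\le2\sqrt L\,\sigma(B),\qquad f^*(B)\ge|B|/4\quad\text{if }n(B)\ge14L.\tag{19}$$

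In particular, $\sum_x|f(x)|\ge m^D/4$ and $\sum_xf(x)=0$. Let $P(x)$ be proportional to $|f(x)|$, and assign the first class when $f(x)>0$. Then $p_1=1/2$, and Lemma 1 gives

$$g(T)\le\frac4{m^D}\sum_B\frac{f(B)^2}{f^*(B)}.\tag{20}$$

Leaves with $\sigma(B)=0$ contribute nothing. If $n(B)\ge14L$, the corresponding term of the sum is at most $16L\sigma(B)^2/|B|$ by (19).

For the remaining leaves we use

$$\frac{k(m-1)}{m-k}\le k^2\le\Big(\frac{2k}{3}\Big)^5\le\Big(\frac{k(m-1)}{m}\Big)^5\qquad(2\le k\le m-1).$$

Multiplying over the attributes gives $|B|^2/\sigma(B)^2\le n(B)^5<(14L)^5$. Therefore

$$\frac{f(B)^2}{f^*(B)}\le|f(B)|\le2\sqrt L\,(14L)^{5/2}\frac{\sigma(B)^2}{|B|}\le1500L^3\frac{\sigma(B)^2}{|B|}.$$

Substituting these bounds into (20) and applying (11) proves (18). $\square$

When the attributes are independent, the two regimes of Theorem 1 merge and no divisibility condition is needed.

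**Theorem 3:** If $X_1,\dots,X_D$ are independent, some $r$-split tree satisfies

$$g(T)\ge2\kappa\,\rho^DG.\tag{21}$$

Conversely, there is a distribution with independent uniform attributes, $p_1=1/2$ and $G\ge2^{-m}$ for which every $r$-split tree satisfies $g(T)\le\rho^D\le2^m\rho^DG$.

*Proof:* Partition the attributes independently as in Lemma 3, with projections $\Pi_1,\dots,\Pi_D$. Since the attributes are independent, the product tree has

$$V(T)=\langle\eta,(\Pi_1\otimes\dots\otimes\Pi_D)\eta\rangle.$$

Each operator $E\Pi_i$ is self-adjoint with all eigenvalues at least $\rho$. Hence $EV(T)\ge\rho^DE\eta^2$. Applying the lower bound in (5) to $T$, and the upper bound to the partition into points, gives (21).

For the converse, let $X$ be uniform, and give the first class the conditional probability $1/2+f(x)/(2M)$, with $f$ from Lemma 5. The mean of $f^2$ is at least 1, so (5) gives $G\ge1/(2M^2\ln2)\ge2^{-m}$. By Lemma 1 and (11),

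$$g(T)\le\sum_B\frac{f(B)^2}{M^2m^D|B|}\le\rho^D.\qquad\square$$

**Example 1**

For $m=3$ and $r=1$, a standard exponential sum gives an explicit noise-free concept that is worst up to a small constant. Let the first class consist of the points with $x_1+\dots+x_D$ divisible by 3. Take equiprobable classes and the uniform distribution within each class.

This is the distribution $P_1$ from the proof of Theorem 1, with

$$f(x)=\tfrac32\cos\big(2\pi(x_1+\dots+x_D)/3\big).$$

A sum of one or two distinct cube roots of unity has modulus 1, and all three sum to 0. So $|f(B)|\le\frac32\sigma(B)$. Also $P(B)\ge\frac34|B|3^{-D}$. By (11) and (17), every 1-split tree has $g(T)\le3\cdot2^{-D}$. Theorem 2 shows that every noise-free concept with equiprobable classes allows at least $0.72\cdot2^{-D}$.

The accuracy of a 1-split tree on this concept is at most

$$\tfrac12+\sum_B|F(B)|\le\tfrac12+\tfrac34(2/3)^D.$$

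With six attributes this is below $56.6\%$, while a 2-split tree with 729 leaves is always correct.

**Example 2**

The lower bounds concern the best tree, and greedy choices can do much worse. Let $D=2$ and $m=4$, and write the attribute values as pairs of bits, $X_1=(a,b)$ and $X_2=(c,d)$. The bits $a,c,d$ are independent and fair, and the class is determined by $a\oplus c$. The bit $b$ equals $a\oplus c$ flipped independently with probability $(1-\epsilon)/2$, where $0<\epsilon<1$.

The 1-split tree testing $a$ and $c$ is perfect. With exact gains, however, the unique best split at the root tests $b$. GDT makes this split and deletes $X_1$, after which $X_2$ is useless. The final gain is at most $\epsilon^2$.

## 4 The Random Split Tree Algorithm

The proof of (14) chooses its partitions without looking at the data. For $r=1$ it gives the procedure in Table 1. Put $\beta_0=0$ for even $m$ and $\beta_0=4/((m-2)(m+1))$ for odd $m$. Let $\lambda=(1-\beta_0)/(m-2-\beta_0)$ for $m\ge4$, and $\lambda=1$ for $m=3$.

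**Table 1: The Random Split Tree**

1. Toss a fair coin.
2. For each attribute $i$ independently, choose a size $k_i$. On heads take $k_i=1$. On tails take $k_i=1$ with probability $\lambda$, and $k_i=\lfloor m/2\rfloor$ otherwise.
3. Choose each $A_i$ uniformly among the $k_i$-subsets of $[m]$, and test $X_i\in A_i$ at every node of level $i$.
4. Send each element of the stream to its leaf and update the two class counts there.

By (15) and (16), the expected information gain of this tree is at least

$$5\kappa^2\max\{G^2(m-1)^{-D},\,Gm^{-D}\}.$$

For $\gamma$ bounded away from 1, inequality (13) shows that no rule for selecting splits can improve this worst-case guarantee by more than a factor independent of $D$. The procedure serves to attain the bound, and we do not propose it as a practical classifier.

## 5 Conclusions

We determined the worst-case cost of deleting a nominal attribute after one binary split. For a fixed number $m\ge3$ of values, bounded class imbalance and total information bounded away from one bit, the answer is exact up to constants. For noise-free concepts with equiprobable classes it is exact up to a polynomial factor. The loss remains exponential until an attribute may be tested $\lceil\log_2m\rceil$ times. A binary stream learner should therefore delete only the values excluded by a test and keep the attribute available.

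Some questions remain open. Our hard concepts resemble parity and need large trees even without the deletion rule, and we do not treat concepts with small trees. The constants in Theorems 1 and 3 grow exponentially with $m$. The lower bound for dependent attributes is not proved when $r\ge2$ and $2^r$ does not divide $m$. Finally, we have not determined the exact exponential rate for classification accuracy.
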